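# Covariance Estimation for the Cryo-EM Heterogeneity Problem When the Poses Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cryo-electron microscopy (cryo-EM), the structural variability of a molecule is often summarized by the covariance of its 3D density. The theory of this covariance assumes that the pose of every particle is known. In practice the poses come from aligning each image to one consensus volume, which has been expected to do little harm when the variability is small. We determine what can be recovered with unknown poses, for an arbitrary distribution of volumes within distance $\epsilon$ of the consensus and with no rank assumption. The standard procedure fails at leading order: even without noise, a generic two-state molecule produces infinitely many principal components in the limit $\epsilon\to0$. Nevertheless, aligned images usually determine the whole covariance modulo rigid motions to leading order, and we give a necessary and sufficient condition for this. For a class of consensus volumes that includes generic atomic models, alignment worsens the stability of the problem only by a constant factor, independent of the resolution. This leads to a corrected least-squares estimator. The optimal error with unlimited data is of order $\epsilon^3$ at every noise level.

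**Key words.** Cryo-electron microscopy, heterogeneity, covariance estimation, projection matching, X-ray transform, identifiability, stability, Koszul complex

**AMS subject classifications.** 92C55, 44A12, 62H25, 13D02

## 1. Introduction

### 1.1. Covariance estimation from projections with unknown poses

Katsevich, Katsevich and Singer [11] showed that the covariance of a random 3D volume can be estimated from single noisy projections of independent copies, provided that the pose of each copy is known. A microscope does not record poses. They must be inferred from the same images whose variability is under study, and a change of shape can be mistaken for a change of pose. This paper treats the resulting problem.

Let $B\subset\mathbb R^3$ be the open unit ball. A *pose* is a pair $g=(R,s)\in SO(3)\times\mathbb R^2$, and the projection of a volume $f$ in this pose is
$$(P_gf)(y)=\int_{\mathbb R} f\big(R^T(y-s,z)\big)\,dz,\qquad y\in\mathbb R^2 .$$

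**Problem 1.1.** A real *reference volume* $\mu\in C_c^\infty(B)$ and numbers $\epsilon>0$, $\sigma\ge0$ are given. The molecule is $X=\mu+\epsilon Y$, where the real random volume $Y$ vanishes outside $B$ and $\|Y\|_{H^1(\mathbb R^3)}\le1$. The rotation $R$ has an unknown positive Lipschitz density $\nu$, and the shift $s$ has an unknown distribution on the closed unit disc. Let $W$ be Gaussian white noise on $\mathbb R^2$, and let $Y,R,s,W$ be independent. Write $X^\natural$ for the rigidly moved copy of $X$ that is closest to $\mu$ in $L^2$. From $n$ independent copies of
$$I=P_gX+\sigma W,$$
and without observing the poses, estimate $\Sigma_0=\operatorname{Var}(X^\natural)$.

Some superposition is needed to define the target, because a rigid motion of $X$ cannot be told apart from a change of pose. We do not assume that $Y$ is discrete, Gaussian or of low rank. Nor do we assume that it is centered, so $\mu$ need not be the exact mean.

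Unlabelled norms are $L^2$ or operator norms, and $\langle f,\psi\rangle=\int f\psi$. We identify kernels with the operators they define. We write $\mathbb E_\theta$ for the uniform average over $S^2$, and $\mathbb E_{\theta\perp\eta}$ for the average over a great circle. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $\mu$, a lower bound for $\nu$, and a Lipschitz bound for $\nu$. Throughout, $\delta=\epsilon+\sigma$.

### 1.2. Consensus alignment

The usual way to obtain poses is to ignore the heterogeneity and match each image to the reference:
$$\hat g=(\hat R,\hat s)=\operatorname*{argmin}_{g'\in SO(3)\times\{|s'|\le2\}}\Big(\|P_{g'}\mu\|^2-2\langle I,P_{g'}\mu\rangle\Big).\tag{1.1}$$
The authors of [11, Section 1.3] conjectured that poses found under a homogeneity assumption would be adequate when the heterogeneity is small. In [11, Section 8] they left open how pose errors affect the covariance.

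Without noise, the error in $\hat g$ is indeed $O(\epsilon)$. However, such an error changes the image by $O(\epsilon)$, which is the size of the signal. To leading order, alignment erases five components of the variation in each image, and these components depend on the view. It is not evident that they can be restored. Two noncollinear frequencies lie in exactly one central plane, so each Fourier value of the covariance is measured from only one direction.

### 1.3. Previous work

The estimator of [11] has been made faster and more accurate [1, 6], and extended to random fields [22]. There are also low-rank likelihood methods [15]. All of these take the poses as input, which the survey [17] identifies as a key limitation of the approach.

The closest work to ours is that of Yadgar, Lederman and Shkolnisky [20]. They point out that consensus poses can create spurious heterogeneity. They refine the poses together with a low-rank Gaussian model by nonconvex optimization, and validate the method experimentally. We know of no earlier identifiability or stability theorem for an unrestricted covariance with unknown poses.

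Moment methods avoid pose estimation altogether. For uniform rotations they recover the rotationally averaged second moment [10, 2], which is different from $\Sigma_0$, and they have been analyzed for finite mixtures [3]. In shape analysis, where no projection takes place, Procrustes alignment is known to cause bias [13, 12, 21]. Nonrigid structure from motion treats projected landmarks under low-rank models [18].

We borrow several ideas. Projecting out nuisance directions before estimating a variance is the principle of restricted maximum likelihood [14]. The irreducibility step in Lemma 3.3 is a case of a known criterion for symmetric algebras [9]. The splitting of Gaussian noise in Algorithm 1 is standard [16]. The indistinguishable distributions in Section 5.3 follow the construction behind the sharp Cramér–Wold theorem [4].

### 1.4. Our contribution

We prove four results.

1. *Consensus poses cannot be treated as true poses* (Theorem 2.4). Consider a generic two-state molecule, whose covariance has rank one. With noiseless images and unlimited data, the reconstruction of [11], divided by $\epsilon^2$, tends to an operator with infinitely many positive eigenvalues.

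2. *There is an exact criterion for recovering the covariance from aligned images* (Theorem 3.1). It concerns the complex viewing directions from which the pose of $\mu$ is not determined to first order. Generic atomic models satisfy it, and atomic models with a mirror plane do not.

3. *Alignment costs only a constant factor in stability* (Theorem 4.1). When $\mu$ has no such degenerate direction, the aligned and known-pose covariance transforms define equivalent norms modulo rigid motions, at all resolutions.

4. *The price of unknown poses is of order $\epsilon^3$* (Section 5). A corrected estimator using $p$ basis volumes has error $O(\delta^3+\delta^2p/\sqrt n)$, with a constant independent of the basis. At any noise level, error $O(\epsilon^3)$ is attainable as $n\to\infty$, and no estimator improves on this order.

Section 2 describes the effect of alignment. Sections 3 and 4 prove uniqueness and stability. Section 5 gives the estimator and the lower bound, and Section 6 discusses what remains open. Appendices A and B contain the perturbation and probability estimates.

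## 2. What alignment does to the covariance

### 2.1. Rigid modes and degenerate directions

The infinitesimal rigid motions of $\mu$ are
$$t_{\omega,b}=-(\omega\times x+b)\cdot\nabla\mu,\qquad \omega,b\in\mathbb R^3 .$$
Let $T$ be the space of these *rigid modes*. Let $\Pi$ be the orthogonal projection onto $T^\perp$, and put $\mathscr N=L^2(B)\cap T^\perp$. We use the same symbols for the complexifications.

The Fourier transforms $\hat t_{\omega,b}$ are entire. For $\theta\in\mathbb{CP}^2$, let $\theta^\perp_{\mathbb C}=\{\xi\in\mathbb C^3:\xi\cdot\theta=0\}$, and define the *defect*
$$d(\theta)=\dim\{(\omega,b)\in\mathbb C^6:\ \hat t_{\omega,b}=0\text{ on }\theta^\perp_{\mathbb C}\}-1 .$$
We subtract one because the translation $(0,\theta)$ always belongs to this space. For real $\theta$, the Fourier slice theorem shows that $d(\theta)$ counts the other rigid motions that leave the projection unchanged to first order.

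**Definition 2.1.** A direction $\theta\in\mathbb{CP}^2$ is *degenerate* if $d(\theta)\ge1$. The reference $\mu$ is *regular* if it has no degenerate direction. It is *admissible* if it is regular and $g\mapsto P_g\mu$ is injective.

These conditions are explicit for an *atomic model*
$$\mu(x)=\sum_j w_j\varphi(x-x_j),$$
where $w_j>0$, the points $x_j$ are distinct and not coplanar, and $\varphi$ is a smooth, compactly supported radial function with nonzero integral. A *column* in direction $\theta$ is a class of atoms modulo $\mathbb C\theta$.

**Proposition 2.2.** For an atomic model, $d(\theta)=2$ if $\theta$ is real and the centers of mass of all its columns lie in one plane perpendicular to $\theta$. Otherwise $d(\theta)=0$. The model is admissible if it has at least six atoms, no four of them are coplanar, and the subset sums of the weights are distinct.

*Proof.* Since $\varphi$ is radial,
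$$\hat t_{\omega,b}(\xi)=-i\hat\varphi(\xi)\sum_jw_j\,\xi\cdot(\omega\times x_j+b)\,e^{-i\xi\cdot x_j}.$$
Distinct exponentials are linearly independent over the polynomials, and $\hat\varphi(0)\ne0$. Hence this function vanishes on $\theta^\perp_{\mathbb C}$ exactly when $\omega\times c+b\in\mathbb C\theta$ for every column center $c$.

The differences of the centers span a real space $V$ of dimension at least two, since otherwise the atoms would be coplanar. If $\omega=0$, then $b\in\mathbb C\theta$. If $\omega\ne0$, the map $x\mapsto\omega\times x$ has rank two and kernel $\mathbb C\omega$. Thus $\omega\times V\subset\mathbb C\theta$ holds exactly when $\dim V=2$, $\omega\in V\otimes\mathbb C$, and $\theta$ is normal to $V$. This gives the values of $d$.

If no four atoms are coplanar, then at most one column has more than one atom, and it has only two. Four of the remaining atoms are noncoplanar column centers, so $\mu$ is regular. If $P_g\mu=P_{g'}\mu$, the two projected weighted point sets agree. Because the subset sums are distinct, each atom has the same projection in both poses. The atoms affinely span $\mathbb R^3$, so $g=g'$. ∎

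### 2.2. The aligned covariance transform

For $\theta\in S^2$, let $P_\theta f\in L^2(\theta^\perp)$ be the X-ray transform of $f$ along $\theta$. Let $Q_\theta$ be the orthogonal projection onto $P_\theta T$, and set
$$N_\theta=(1-Q_\theta)P_\theta .$$
Define $Q_g$ and $N_g$ from $P_g$ in the same way. They agree with $Q_\theta$ and $N_\theta$ for $\theta=R^Te_3$, up to an isometry of the image plane. We call $C\mapsto\big((N_\theta\otimes N_\theta)C\big)_{\theta\in S^2}$ the *aligned covariance transform*.

We measure errors by the quadratic forms of the known-pose operators $A$ and $L$ of [11, Section 3.1]:
$$\|f\|_A^2=\mathbb E_\theta\|P_\theta f\|^2=\frac1{(2\pi)^2}\int\frac{|\hat f(\xi)|^2}{2|\xi|}\,d\xi,$$
$$\|C\|_L^2=\mathbb E_\theta\|(P_\theta\otimes P_\theta)C\|^2=\frac1{(2\pi)^4}\iint\frac{|\hat C(\xi,\eta)|^2}{2\pi|\xi\times\eta|}\,d\xi\,d\eta .$$
For kernels supported in a fixed bounded set, these formulas give
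$$\|C\|_{H^{-1}(\mathbb R^6)}\lesssim\|C\|_L\lesssim\|C\|.\tag{2.1}$$

The next lemma, proved in Appendix A, shows that alignment replaces $P_\theta$ by $N_\theta$.

**Lemma 2.3.** Let $\mu$ be admissible. There are a constant $\tau_0>0$ and a random variable $\tau\ge\epsilon$, depending only on $W$, with the following properties. We have $\mathbb E\tau^k\lesssim\delta^k$ for each fixed $k$, and $\tau=\epsilon$ if $\sigma=0$. Moreover:

(a) $\operatorname{dist}(\hat g,g)\lesssim\tau$ and $\|(1-Q_{\hat g})(P_gX-P_{\hat g}\mu)-\epsilon N_{\hat g}Y\|\lesssim\tau^2$.

(b) Fix $(Y,s,W)$ with $\tau\le\tau_0$. Then $\hat g$ is an interior critical point of (1.1), and $R\mapsto\hat R$ is a diffeomorphism. The conditional density $\hat\nu$ of $\hat R$ is continuous and satisfies $|\hat\nu-\nu|\lesssim\tau$ and $\hat\nu\ge\nu/2$.

(c) For small $\epsilon$, there is a unique rigid motion $h=\exp(\omega,b)$ with $X^\natural=X\circ h^{-1}$. In $L^2$,
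$$t_{\omega,b}=-\epsilon(1-\Pi)Y+O(\epsilon^2),\qquad X^\natural=\mu+\epsilon\Pi Y+O(\epsilon^2).$$

### 2.3. Spurious classes

We first examine the standard procedure under ideal conditions. Let $\sigma=0$ and $s=0$, let $R$ be uniform, and let $Y=\pm v$ with equal probabilities. Place the Fourier transform of the image on the central plane $\hat\theta^\perp$ according to $\hat g$, and call the result $J$. With unlimited data, the reconstruction in [11, Section 3.1] is
$$m_\epsilon(\xi)=\mathbb E[J(\xi)\mid\xi\perp\hat\theta],$$
$$C_\epsilon(\xi,\eta)=\mathbb E\big[(J(\xi)-m_\epsilon(\xi))\overline{(J(\eta)-m_\epsilon(\eta))}\ \big|\ \xi,\eta\perp\hat\theta\big].$$
The conditional expectations are defined through the continuous density in Lemma 2.3(b). With the true poses, $C_\epsilon$ would have rank one.

**Theorem 2.4.** Let $\mu$ be admissible. There is a proper closed subspace $\mathscr V\subset H_0^1(B)$ such that the following holds for every $v\notin\mathscr V$ and every bandlimit $\omega_{\max}>0$. As $\epsilon\to0$, the operator $\epsilon^{-2}C_\epsilon$ on $L^2(|\xi|\le\omega_{\max})$ converges in Hilbert–Schmidt norm to an operator with infinitely many positive eigenvalues.

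*Proof.* Let $r_\theta$ be the Fourier transform of $N_\theta v$. It is bounded, jointly continuous in $\theta$ and $\xi$, and analytic along lines through the origin.

At the minimizer of (1.1), the residual is orthogonal to $P_{\hat g}T$. Lemma 2.3(a) therefore gives $J=\hat\mu\pm\epsilon r_{\hat\theta}+O(\epsilon^2)$ uniformly. By part (b), each sign has probability $\frac12+O(\epsilon)$ given $\hat R$. Hence $m_\epsilon=\hat\mu+O(\epsilon^2)$, and $\epsilon^{-2}C_\epsilon$ converges uniformly, off the null set of collinear pairs, to
$$C_0(\xi,\eta)=r_\theta(\xi)\overline{r_\theta(\eta)},\qquad\theta=\frac{\xi\times\eta}{|\xi\times\eta|}.$$

Let $\mathscr V$ consist of those $v$ for which $r_\theta$ and $r_{\theta'}$ agree on their common line for all $\theta,\theta'$. This is a closed subspace. To see that it is proper, choose coordinates so that $\hat\mu$ does not vanish identically on the third axis. A sum $f(x_2,x_3)+f'(x_1,x_3)$ with $f\in P_{e_1}T$ and $f'\in P_{e_2}T$ vanishes on $B$ only if $f=f'=0$, because then $\partial_2f=0$ and $f$ has compact support in the unit disc. So $Q_{e_1}P_{e_1}v$ and $Q_{e_2}P_{e_2}v$ can be prescribed independently. Prescribing $0$ and $P_{e_2}\partial_3\mu$ gives $r_{e_1}-r_{e_2}=i\xi_3\hat\mu\not\equiv0$ on the third axis.

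Now fix $v\notin\mathscr V$, and let the unit vector $\xi_0$ span a common line on which agreement fails. We claim that for some $\gamma\in C_c(0,\omega_{\max})$, the function
$$k(\theta)=\Big|\int\gamma(\rho)\,r_\theta(\rho\xi_0)\,d\rho\Big|^2$$
is not constant on the circle $\theta\perp\xi_0$. Otherwise the functions $\rho\mapsto r_\theta(\rho\xi_0)$ agree up to unimodular factors on $(0,\omega_{\max})$, and hence on $\mathbb R$ by analyticity. The symmetry $r_\theta(-\xi)=\overline{r_\theta(\xi)}$ makes the factors real, and continuity in $\theta$ makes them equal to $1$. This contradicts the choice of $\xi_0$.

Parametrize frequencies near this line by $\xi=\rho(\xi_0+x)/|\xi_0+x|$, where $x\perp\xi_0$. Test $C_0$ against the functions $\overline{\gamma(\rho)}\rho^{-2}\lambda^{-2}\phi(x/\lambda)$, with real $\phi\in C_c^\infty(\mathbb R^2)$. By dominated convergence, as $\lambda\to0$ the resulting form tends to
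$$q(\phi,\phi')=\iint\phi(x)\phi'(x')\,\kappa(x-x')\,dx\,dx',\qquad\kappa(x)=k(\xi_0\times x/|x|).$$
The function $\kappa$ is even, nonconstant, continuous away from zero, and homogeneous of degree zero.

If $\int\phi=0$, the average of $q(\phi,\phi)$ over all rotations of $\phi$ is zero. So if $q$ were nonpositive on mean-zero functions, it would vanish on them. All second distributional derivatives of $\kappa$ would then vanish, and the bounded function $\kappa$ would be constant. Thus some mean-zero $\phi$ has $q(\phi,\phi)>0$.

Distant translates of this $\phi$ are asymptotically $q$-orthogonal. Hence $q$ is positive definite on spaces of arbitrarily large dimension. Taking $\lambda$ small shows that the same is true of $C_0$. ∎

The rule of [11] takes the number of classes to be one more than the rank. Theorem 2.4 shows that this rule fails with consensus poses, and that reducing the heterogeneity does not help.

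## 3. Uniqueness for the aligned covariance transform

The aligned transform annihilates $T\otimes L^2(B)$ and $L^2(B)\otimes T$. This loss is harmless, since $\Sigma_0=\epsilon^2\operatorname{Var}(\Pi Y)+O(\epsilon^3)$. We now determine when nothing else is lost.

**Theorem 3.1.** Suppose that at least one direction is nondegenerate. The following are equivalent.

(a) There are only finitely many degenerate directions in $\mathbb{CP}^2$, and each has defect one.

(b) If $C\in\mathscr N\otimes\mathscr N$ is symmetric and $(N_\theta\otimes N_\theta)C=0$ for almost every $\theta\in S^2$, then $C=0$.

When (a) holds, it suffices in (b) that the transform vanish on a set of directions of positive measure.

Here $\mathscr N\otimes\mathscr N$ is the Hilbert tensor product, so $C$ may have infinite rank. By Proposition 2.2, uniqueness fails for every atomic model with a mirror plane.

The hypothesis of the theorem makes $(\omega,b)\mapsto t_{\omega,b}$ injective. Indeed, an element of the kernel must be a multiple of $(0,\theta)$ for a nondegenerate $\theta$, and $\theta\cdot\nabla$ is injective on compactly supported functions.

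### 3.1. Reduction to polynomials

Let $\mathscr P_K$ be the complex polynomials on $\mathbb R^3$ of degree at most $K$, and put
$$V_K=\{\psi\in\mathscr P_K:\langle\psi,T\rangle=0\},\qquad U_K=\{\psi\in\mathscr P_{K-1}:\langle\psi,\mu\rangle=0\}.$$
Since $T$ contains the derivatives of $\mu$, the operator $D(\theta)=\theta\cdot\nabla$ maps $V_K$ into $U_K$.

For real $\theta$, a polynomial $\psi\in\ker D(\theta)\subset V_K$ is constant along $\theta$. Let $\psi_0$ be its restriction to the unit disc of $\theta^\perp$, extended by zero. Then $\psi_0$ is orthogonal to $P_\theta T$, so for $f\in L^2(B)$ and $C\in L^2(B\times B)$,
$$\langle f,\psi\rangle=\langle N_\theta f,\psi_0\rangle,\qquad\langle C,\psi\otimes\psi\rangle=\langle(N_\theta\otimes N_\theta)C,\psi_0\otimes\psi_0\rangle.\tag{3.1}$$
We also note that
$$T+\textstyle\bigcup_KV_K\ \text{ is dense in }C^\infty(\mathbb R^3).\tag{3.2}$$
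To see this, approximate a smooth function orthogonal to $T$ by polynomials, and correct the approximants using six fixed polynomials dual to a basis of $T$.

**Lemma 3.2.** For all sufficiently large $K$, the cokernel of $D(\theta):V_K\to U_K$ has dimension $d(\theta)$ for every $\theta\in\mathbb{CP}^2$. In particular, the degenerate set is Zariski closed.

*Proof.* Take $K$ so large that $T$ embeds in $\mathscr P_K^*$ and $\mu$ is nonzero on $\mathscr P_{K-1}$. Let $d_K(\theta)$ be the dimension of the cokernel.

A functional $u$ on $\mathscr P_{K-1}$ annihilates $D(\theta)V_K$ exactly when $u\circ(\theta\cdot\nabla)=\langle t,\cdot\rangle$ on $\mathscr P_K$ for some $t\in T$. The map $\theta\cdot\nabla:\mathscr P_K\to\mathscr P_{K-1}$ is onto. Hence $d_K(\theta)+1$ is the dimension of the space of $t\in T$ that annihilate its kernel. These are the $t$ for which the restriction of $\hat t$ to $\theta_{\mathbb C}^\perp$ has zero Taylor polynomial of degree $K$ at the origin.

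For each $j$, the Zariski closed sets $\{d_K\ge j\}$ therefore decrease to $\{d\ge j\}$. A decreasing sequence of Zariski closed sets stabilizes. ∎

### 3.2. An algebraic lemma

**Lemma 3.3.** Let $D(\theta):V\to U$ be linear maps between finite-dimensional complex spaces, depending linearly on $\theta\in\mathbb C^3$.

(a) Suppose that $D(\theta)$ is onto except at finitely many points of $\mathbb{CP}^2$, where its cokernel has dimension one. A quadratic form on $V$ that vanishes on $\ker D(\theta)$ for a Zariski dense set of $\theta$ is zero.

(b) Suppose that $D(\theta)$ is onto at every point of a projective line. A linear form on $V$ that vanishes on $\ker D(\theta)$ for infinitely many points of that line is zero.

*Proof.* (a) Let $Z\subset\mathbb{CP}^2\times V$ be the subscheme defined by $D(\theta)\psi=0$. Each of its components has dimension at least $2+\dim V-\dim U$. The fiber over an exceptional point has dimension $1+\dim V-\dim U$, so it contains no component. Over the remaining points, $Z$ is a vector bundle. Thus $Z$ is irreducible, generically reduced, and of codimension $\dim U$.

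Consequently its equations form a regular sequence locally. Their Koszul complex is exact, and $Z$ is Cohen–Macaulay and therefore reduced [5, Chapters 17–18].

Let $\mathcal I_2$ be the sheaf on $\mathbb{CP}^2$ consisting of the elements of the ideal of $Z$ that have degree two in $\psi$. The given quadratic form vanishes on a dense subset of the reduced scheme $Z$, so it is a global section of $\mathcal I_2$. The part of the Koszul complex of degree two in $\psi$ is
$$0\to\Lambda^2U^*\otimes\mathcal O(-2)\to U^*\otimes V^*\otimes\mathcal O(-1)\to\mathcal I_2\to0 .$$
On $\mathbb{CP}^2$ we have $H^0(\mathcal O(-1))=H^1(\mathcal O(-2))=0$ [7, Theorem III.5.1]. Hence $H^0(\mathcal I_2)=0$.

(b) Let $f$ be the linear form. The condition $f\in\operatorname{im}D(\theta)^T$ is given on the line by the vanishing of minors, so it holds at every point of the line. Thus $f=D(\theta)^Tu(\theta)$ for a unique $u(\theta)\in U^*$. The function $u$ is holomorphic on $\mathbb C^2\setminus\{0\}$ and homogeneous of degree $-1$. By Hartogs' theorem it extends to the origin, so it is zero. ∎

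### 3.3. Proof of Theorem 3.1

*Sufficiency.* A subset of $S^2$ of positive measure is Zariski dense in $\mathbb{CP}^2$. By (3.1) and Lemmas 3.2 and 3.3(a), the form $\langle C,\psi\otimes\psi\rangle$ vanishes on $V_K$ for all large $K$. By symmetry, $C$ annihilates $V_K\otimes V_K$. It also annihilates $T$ in either variable, so $C=0$ by (3.2).

*Necessity.* It suffices to construct a complex counterexample and take its real or imaginary part. We use the following division theorem [8, Theorem 7.3.2]. If $f$ is smooth and compactly supported, $F$ is a nonzero polynomial, and $\hat f/F$ is entire, then $\hat f/F$ is the Fourier transform of a smooth function supported in the convex hull of $\operatorname{supp}f$.

*Case 1: the degenerate set is finite, and $d(\theta_0)\ge2$ for some $\theta_0$.* By division, there are $u_1,u_2\in C_c^\infty(B)$ such that $u_1,u_2,\mu$ are linearly independent and $\theta_0\cdot\nabla u_j\in T$. Complete $\theta_0$ to a basis $\theta_0,\theta_1,\theta_2$ of $\mathbb C^3$. With $\odot$ denoting the symmetric product, set
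$$f_{ij}=\Pi(\theta_i\cdot\nabla u_j),\qquad C=f_{11}\odot f_{22}-f_{12}\odot f_{21}.$$
For a real direction $\theta=z\theta_0+x\theta_1+y\theta_2$, the identity $P_\theta(\theta\cdot\nabla u_j)=0$ gives
$$xN_\theta f_{1j}+yN_\theta f_{2j}=0,\qquad j=1,2 .$$
Hence $(N_\theta\otimes N_\theta)C=0$ unless $\theta$ is parallel to $\theta_0$.

Suppose that $C=0$. By unique factorization in the symmetric algebra, the rows or the columns of $(f_{ij})$ are linearly dependent over $\mathbb C$. In either case there are a nonzero $u\in\operatorname{span}(u_1,u_2)$ and a nonzero $\theta'\in\operatorname{span}(\theta_1,\theta_2)$ with $\theta'\cdot\nabla u\in T$. Then the whole line through $\theta_0$ and $\theta'$ is degenerate, a contradiction.

*Case 2: the degenerate set is infinite.* It then contains a curve $\{F=0\}$, where $F$ is irreducible and homogeneous of degree $\ell$. In this case subscripts on $\theta$ denote coordinates, and we rotate the axes so that $F$ is not a multiple of $\theta_3$.

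Let $t_1,t_2,t_3$ be the rotation modes, and let $t_4=\partial_1\mu$ and $t_5=\partial_2\mu$. For $\theta=(x,y,1)$ we have
$$\widehat{\partial_3\mu}=-x\hat t_4-y\hat t_5\quad\text{on }\theta_{\mathbb C}^\perp.\tag{3.3}$$
So $\theta$ is degenerate exactly when $\sum_{i\le5}a_i\hat t_i=0$ on $\theta_{\mathbb C}^\perp$ for some $a\ne0$. Taylor expansion turns this into a linear system for $a$ whose coefficients are polynomials in $(x,y)$. Its rank along the curve is less than five. Solving over the function field of the curve gives a polynomial vector $a(x,y)$ that satisfies the system on the curve and does not vanish identically there.

Restrict $F(x,y,1)$ and $a$ to the line $\theta\cdot\eta=0$ by substituting $y=-(\eta_1x+\eta_3)/\eta_2$. This gives polynomials $F_\eta(x)$ and $a_\eta(x)$ over $\mathbb C(\eta)$, with $\deg F_\eta=\ell$. Let $\tilde a_\eta$ be the remainder of $a_\eta$ modulo $F_\eta$, multiplied by a polynomial in $\eta$ to clear denominators. For generic $\eta$, it is a nonzero multiple of $a$ at the points where the line meets the curve. In particular, $\tilde a_\eta\ne0$. Define
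$$G(\xi,\eta)=\frac{\sum_{i\le5}\theta_3^\ell\,\tilde a_{\eta,i}(\theta_1/\theta_3)\,\hat t_i(\xi)}{F(\theta)},\qquad\theta=\xi\times\eta .$$

Away from the collinear pairs, which have codimension two, the map $(\xi,\eta)\mapsto\xi\times\eta$ is a submersion with fibers isomorphic to $SL_2(\mathbb C)$. The hypersurface $F(\xi\times\eta)=0$ is therefore reduced and irreducible. The numerator of $G$ is entire and vanishes on a dense part of this hypersurface. Hence $G$ is entire.

Let $H$ be the convex hull of $\operatorname{supp}\mu$, and choose a nonzero smooth $w$ supported in a closed ball $H'\subset B\setminus H$. By division, $G(\xi,\eta)\hat w(\eta)$ is the Fourier transform of a smooth kernel $C_1$ supported in $H\times H'$.

Fix a real $\theta$ with $\theta_3F(\theta)\ne0$. On $\theta^\perp\times\theta^\perp$, the coefficient of $\hat t_i(\xi)$ in $G$ is a polynomial in $\eta$ alone. Thus $(N_\theta\otimes P_\theta)C_1=0$. Let $C$ be the sum of $(\Pi\otimes1)C_1$ and its transpose. Then $C$ is symmetric, belongs to $\mathscr N\otimes\mathscr N$, and has zero aligned transform almost everywhere.

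The two summands of $C$ have disjoint supports. So if $C=0$, then for generic $\eta$ the function $G(\cdot,\eta)$ is the Fourier transform of an element of $T$. Restrict this identity to $\theta^\perp_{\mathbb C}$ for the nondegenerate directions $\theta=(x,y,1)$ with $\theta\cdot\eta=0$. By (3.3), it follows that $\tilde a_\eta(x)/F_\eta(x)$ is a polynomial in $x$. This is impossible, because $\tilde a_\eta\ne0$ has degree less than $\ell$. ∎

## 4. Stability at all resolutions

Uniqueness alone would allow the erased components to become ever harder to recover as the resolution increases. The next theorem rules this out.

**Theorem 4.1.** Let $\mu$ be regular. There is a constant $c>0$, depending only on $\mu$, such that for all $f\in\mathscr N$ and all symmetric $C\in\mathscr N\otimes\mathscr N$,
$$c\|f\|_A^2\le\mathbb E_\theta\|N_\theta f\|^2\le\|f\|_A^2,$$
$$c\|C\|_L^2\le\mathbb E_\theta\|(N_\theta\otimes N_\theta)C\|^2\le\|C\|_L^2 .$$

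In particular, the resolution-independent lower bound on $L$ in [11, Proposition 3.4] survives alignment up to the factor $c$.

The planes containing a fixed frequency $\eta$ form a tilt series about the axis $\eta$. We therefore begin with an estimate for a single tilt series.

**Lemma 4.2.** Let $\mu$ be regular. There is a constant $\kappa$ such that for every $\eta\in S^2$ and every complex $f\in\mathscr N$,
$$\mathbb E_{\theta\perp\eta}\|P_\theta f\|^2\le\kappa^2\,\mathbb E_{\theta\perp\eta}\|N_\theta f\|^2 .$$

*Proof.* Suppose not. Then there are $\eta_k\to\eta$ and $f_k\in\mathscr N$ with
$$\mathbb E_{\theta\perp\eta_k}\|P_\theta f_k\|^2=1,\qquad\mathbb E_{\theta\perp\eta_k}\|N_\theta f_k\|^2\to0 .$$
In cylindrical coordinates, the first quantity is a constant multiple of $\int|\hat f_k(\xi)|^2|\xi\times\eta_k|^{-1}d\xi$. So the $f_k$ are bounded in $H^{-1/2}$. They are supported in $\bar B$, and by Rellich's theorem a subsequence converges in $H^{-1}$ to a distribution $f$. This distribution annihilates $T$.

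The spaces $P_\theta T$ have constant dimension five. Locally in $\theta$ we may write $\|Q_\theta P_\theta f\|^2=\sum_{i\le5}|\langle f,\phi_{i,\theta}\rangle|^2$, where the $\phi_{i,\theta}$ are backprojections of an orthonormal frame. They are smooth functions depending smoothly on $\theta$. This expression is therefore jointly continuous in $\theta$ and in $f\in H^{-1}$ supported in $\bar B$. Since $\mathbb E_{\theta\perp\eta_k}\|Q_\theta P_\theta f_k\|^2\to1$, we have $f\ne0$.

Choose rotations $R_k\to1$ with $R_k\eta=\eta_k$. Along a further subsequence, $\|N_{R_k\theta}f_k\|\to0$ for almost every $\theta\perp\eta$. Fix such a $\theta$, a large $K$, and $\psi\in\ker D(\theta)\subset V_K$. By Lemma 3.2, $D$ has constant rank, so there are $\psi_k\in\ker D(R_k\theta)$ tending to $\psi$. Equation (3.1) gives
$$\langle f,\psi\rangle=\lim_k\langle f_k,\psi_k\rangle=0 .$$
By Lemma 3.3(b), $f$ annihilates $V_K$. Now (3.2) gives $f=0$, a contradiction. ∎

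*Proof of Theorem 4.1.* The upper bounds are immediate. The lower bound for $f$ follows by averaging Lemma 4.2 over $\eta$.

For a family $\Phi_\theta$ of image kernels, write $[\Phi]=(\mathbb E_\theta\|\Phi_\theta\|^2)^{1/2}$, and put $a(C)=[(N\otimes N)C]$. Let $\chi$ be the projection of an image onto frequencies $|\eta|>\lambda$. The unit vectors of $P_\theta T$ are bounded in $H^1$, uniformly in $\theta$. We can therefore fix $\lambda$ so that $\kappa\sup_\theta\|\chi Q_\theta\|\le\frac14$.

For every $\eta$, the partial Fourier transform $C_\eta(x)=\int C(x,y)e^{-i\eta\cdot y}dy$ belongs to $\mathscr N$. The Fourier slice theorem and a change in the order of integration give
$$[(P\otimes\chi P)C]^2=\frac1{(2\pi)^2}\int_{|\eta|>\lambda}\mathbb E_{\theta\perp\eta}\|P_\theta C_\eta\|^2\,\frac{d\eta}{2|\eta|}.$$
The same identity holds with $N$ in the first factor. Apply Lemma 4.2 under the integral, and then write $\chi P=\chi N+\chi QP$. This yields
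$$[(P\otimes\chi P)C]\le\kappa\,[(N\otimes\chi P)C]\le\kappa\,a(C)+\tfrac14\|C\|_L .$$
By symmetry, the same bound holds for $[(\chi P\otimes P)C]$.

The remaining part of $(P\otimes P)C$ involves only frequencies $|\xi|,|\eta|\le\lambda$. There $|\hat C|\lesssim\|C\|_{H^{-2}}$, because $C$ is supported in $\bar B\times\bar B$. Adding the three parts and absorbing $\frac12\|C\|_L$, we obtain
$$\|C\|_L\lesssim a(C)+\|C\|_{H^{-2}}.\tag{4.1}$$

Suppose now that $\|C_k\|_L=1$ and $a(C_k)\to0$. By (2.1) and Rellich's theorem, a subsequence converges in $H^{-2}$ to a symmetric distribution $C$. It is nonzero by (4.1), and it annihilates $T$ in either variable.

Along a further subsequence, $(N_\theta\otimes N_\theta)C_k\to0$ for almost every $\theta$. By (3.1), $\langle C,\psi\otimes\psi\rangle=0$ for these $\theta$ and all $\psi\in\ker D(\theta)$. Lemma 3.3(a) and (3.2) give $C=0$, a contradiction. ∎

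## 5. An estimator for Problem 1.1

### 5.1. Constructing the estimator

Choose a space $\mathscr B\subset\mathscr N$ of finite dimension $p$ such that
$$\operatorname{dist}_{L^2}(\Pi Y,\mathscr B)\le\epsilon\quad\text{almost surely}.\tag{5.1}$$
The volumes $Y$ allowed in Problem 1.1 form a compact subset of $L^2$. Hence there is always a choice of $\mathscr B$ that works for every distribution of $Y$.

We use least-squares equations of the kind introduced in [11], with each projection operator replaced by its rank-five modification $N_{\hat g}$.

**Algorithm 1.**

1. **Input:** the images $I_1,\dots,I_n$, and $\mu,\epsilon,\sigma,\mathscr B$.
2. Draw independent white noises $\tilde W_j$ and form $I_j^\pm=I_j\pm\sigma\tilde W_j$. The two copies have independent noises of level $\sigma_1=\sqrt2\,\sigma$.
3. Compute $\hat g_j$ from $I_j^+$ by (1.1).
4. Set $r_j=(1-Q_{\hat g_j})(I_j^--P_{\hat g_j}\mu)$, and let $N_j$ be the restriction of $N_{\hat g_j}$ to $\mathscr B$.
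5. Solve the following equations for $\tilde m_n\in\mathscr B$ and symmetric $S_n\in\mathscr B\otimes\mathscr B$, taking zero if a system is singular:
$$\sum_jN_j^*N_j\,\tilde m_n=\sum_jN_j^*r_j,$$
$$\sum_jN_j^*N_j\,S_n\,N_j^*N_j=\sum_j\big(N_j^*r_j\otimes N_j^*r_j-\sigma_1^2N_j^*N_j\big).$$
6. Let $m_n$ be the point of $\{f\in\mathscr B:\|f\|\le\epsilon\}$ nearest to $\tilde m_n$ in $\|\cdot\|_A$.
7. **Output:** $\Sigma_n=S_n-m_n\otimes m_n$.

### 5.2. Error of $\Sigma_n$

Let $\Lambda$ be the least constant such that $\|P_\theta f\|^2\le\Lambda\|f\|_A^2$ and $\|(P_\theta\otimes P_\theta)C\|^2\le\Lambda\|C\|_L^2$ for all $\theta$, all $f\in\mathscr B$ and all $C\in\mathscr B\otimes\mathscr B$.

**Theorem 5.1.** Let $\mu$ be admissible. There are constants $c,\delta_0>0$, depending only on $\mu$ and the bounds on $\nu$, with the following property. If $\delta\le\delta_0$, condition (5.1) holds, $0<\alpha<1$ and $n\ge c\Lambda p/\alpha$, then with probability at least $1-\alpha$,
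$$\|\Sigma_n-\Sigma_0\|_L\le\frac c{\sqrt\alpha}\Big(\delta^3+\frac{\delta^2p}{\sqrt n}\Big).$$

The proof is in Appendix B. The requirement that $\sigma$ be small means that individual images can be aligned. It still allows a very low signal-to-noise ratio per pixel.

When $\sigma$ is comparable to $\epsilon$, the second term has the same order as the noise error $\sigma^2p/\sqrt n$ of the known-pose estimator. Also, $\|\cdot\|_L$ dominates a constant multiple of the Hilbert–Schmidt norm associated with $\|\cdot\|_A$. In that inner product, the spurious eigenvalues of $\Sigma_n$ are therefore $O(\epsilon^3)$ for large $n$, in contrast with the order $\epsilon^2$ in Theorem 2.4.

Because the constant does not depend on $\mathscr B$, the theorem also controls identifiability at an arbitrary noise level.

**Corollary 5.2.** Let $\mu$ be admissible, fix the bounds on $\nu$, and let $\epsilon\le\delta_0$ and $\sigma\ge0$. If two instances of Problem 1.1 give the same distribution of $I$, their covariances differ by $O(\epsilon^3)$ in $\|\cdot\|_L$. There is an estimator whose error has limit superior $O(\epsilon^3)$ almost surely as $n\to\infty$. The constants do not depend on $\sigma$.

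*Proof.* We have $\mathbb Ee^{i\langle I,f\rangle}=e^{-\sigma^2\|f\|^2/2}\,\mathbb Ee^{i\langle P_gX,f\rangle}$. So the two instances have the same distribution of noiseless images. Apply Theorem 5.1 to both, with $\sigma=0$, $\alpha=1/3$, a common $\mathscr B$, and large $n$. The two events of probability at least $2/3$ intersect, which proves the first claim.

For the second, the allowed distributions of $(Y,R,s)$ form a weakly compact set, on which $\Sigma_0$ is continuous. Take a dense sequence $f_k$ in $L^2(\mathbb R^2)$, and select a distribution minimizing
$$\sum_k2^{-k}\Big|\mathbb Ee^{i\langle I,f_k\rangle}-\frac1n\sum_je^{i\langle I_j,f_k\rangle}\Big|.$$
By the law of large numbers, almost surely every limit point of these minimizers gives the true distribution of $I$. Their covariances therefore have the stated error, by the first claim. ∎

### 5.3. The cubic error cannot be removed

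**Theorem 5.3.** Let $\mu$ be admissible. There are two distributions of $Y$, supported in a nine-dimensional space of smooth volumes, such that $P_gY$ has the same distribution under both for every pose $g$, while
$$\|\Sigma_0^+-\Sigma_0^-\|_L\gtrsim\epsilon^3$$
for all small $\epsilon$. Consequently, for any $n$ and $\sigma$, every estimator has error $\gtrsim\epsilon^3$ with probability at least $1/2$ under one of them.

*Proof.* Define $t^1,t^2,t^3\in T$ by $\langle t_{\omega,b},t^l\rangle=\omega_l$. The vector field $(t^1,t^2,t^3)$ is not curl free. Otherwise $t^1=\partial_1u$ for a compactly supported $u$, and $d(e_1)=0$ would make $t^1$ a multiple of $\partial_1\mu$. But $t^1$ is nonzero and orthogonal to $\partial_1\mu$. We can therefore choose $u_1\in C_c^\infty(B)$ so that the matrix $M_{li}=\langle u_1,\partial_it^l\rangle$ is not symmetric.

Choose $u_2,u_3\in C_c^\infty(B)$ of integral one, with supports disjoint from each other and from those of $\mu$ and $u_1$. For a $3\times3$ matrix $Z$ with columns $Z_1,Z_2,Z_3$, let
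$$Y=\sum_{j=1}^3Z_j\cdot\nabla u_j .$$
Let $p_0$ be the uniform density on a ball of matrices small enough that $\|Y\|_{H^1}\le1$. Give $Z$ one of the densities
$$p_\pm=p_0\pm\det(\partial_Z)\psi ,$$
where $\psi$ is smooth, compactly supported in that ball, has nonzero integral, and is small enough that $p_\pm\ge0$.

The projection $P_\theta Y$ depends only on the components of the $Z_j$ perpendicular to $\theta$. Their joint characteristic function is the Fourier transform of $p_\pm$ at matrices whose columns lie in $\theta^\perp$. The determinant vanishes there, so both signs give the same distribution of $P_\theta Y$. For a polynomial $\Phi$ of degree at most three, integration by parts gives
$$\mathbb E_+\Phi-\mathbb E_-\Phi=-2\Big(\int\psi\Big)\det(\partial_Z)\Phi.\tag{5.2}$$

By Lemma 2.3(c), the rotation part $R_h$ of the motion that superposes $X$ on $\mu$ satisfies
$$R_hx=x+\epsilon(MZ_1)\times x+O(\epsilon^2|x|).$$
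For $j=2,3$, let $\chi_j$ be a smooth cutoff equal to one near $\operatorname{supp}u_j$ and zero near the other supports. For small $\epsilon$, the corresponding dipole moment is
$$z_j=\int\chi_j(x)\,x\,X^\natural(x)\,dx=-\epsilon R_hZ_j .$$
It follows that
$$z_2\times z_3=\epsilon^2Z_2\times Z_3+\epsilon^3(MZ_1)\times(Z_2\times Z_3)+O(\epsilon^4).$$

Applying $\det(\partial_Z)$ to the coefficient of $\epsilon^3$ gives $2\sum_i(Me_i)\times e_i$, which is nonzero because $M$ is not symmetric. By (5.2), the two values of $\mathbb E[z_2\times z_3]$ differ by an amount of order $\epsilon^3$. The two values of $\mathbb Ez_2\times\mathbb Ez_3$ differ by only $O(\epsilon^4)$, since moments of degree at most two agree. Hence
$$\Big|\iint(\Sigma_0^+-\Sigma_0^-)(x,y)\,\chi_2(x)\chi_3(y)\,x\times y\,dx\,dy\Big|\gtrsim\epsilon^3 .$$
By (2.1), the left side is $O(\|\Sigma_0^+-\Sigma_0^-\|_L)$. ∎

The obstruction has a simple source. Superposition is nonlinear, so it mixes third moments into the covariance, and projections do not determine all third moments.

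## 6. Discussion

We have shown that the covariance approach to heterogeneity extends to unknown poses, but that consensus poses cannot simply be substituted for true ones. Alignment removes a view-dependent part of the signal. Once the forward operator accounts for this removal, the covariance can be recovered to leading order, with the known-pose stability up to a constant. Beyond leading order it is not identifiable without further assumptions on the molecule.

Our model is idealized in several respects. Like [11], it omits the contrast transfer function. It takes a reference within $\epsilon$ of the molecules as given, and we have not analyzed the homogeneous reconstruction that would supply one. The finite-sample bound requires images that can be aligned individually; at higher noise, Corollary 5.2 gives no rate. We have not tested Algorithm 1 numerically.

The constant in Theorem 4.1 comes from compactness, and it would be useful to bound it in terms of the atomic structure of $\mu$. It also remains to decide whether stability fails when $\mu$ has isolated directions of defect one, where uniqueness still holds.

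## Appendix A. Proof of Lemma 2.3

Let $\mathcal G=SO(3)\times\{|s'|\le2\}$. The map $g'\mapsto P_{g'}\mu$ is smooth, and the image of its differential is $P_{g'}T$. By admissibility it is an injective immersion. Since $\mathcal G$ is compact,
$$\|P_{g'}\mu-P_g\mu\|\gtrsim\operatorname{dist}(g',g).$$

Let $\Gamma$ be the $C^3(\mathcal G)$ norm of the smooth Gaussian field $g'\mapsto\langle W,P_{g'}\mu\rangle$. All moments of $\Gamma$ are finite, by Sobolev embedding. Set $\tau=\epsilon+\sigma\Gamma$.

Up to a term independent of $g'$, the objective in (1.1) is
$$\|P_{g'}\mu-P_g\mu\|^2-2\Delta(g,g'),\qquad\Delta(g,g')=\epsilon\langle Y,P_g^*P_{g'}\mu\rangle+\sigma\langle W,P_{g'}\mu\rangle .$$
We have $\|\Delta\|_{C^3}\lesssim\tau$ jointly in $(g,g')$.

(a) Comparing the objective at $\hat g$ and at $g$ gives $\operatorname{dist}(\hat g,g)^2\lesssim\tau\operatorname{dist}(\hat g,g)$, which is the first bound. Next,
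$$P_gX-P_{\hat g}\mu=(P_g\mu-P_{\hat g}\mu)+\epsilon P_{\hat g}Y+\epsilon(P_g-P_{\hat g})Y .$$
The first term lies within $O(\tau^2)$ of $P_{\hat g}T$, by Taylor's theorem. The last is $O(\epsilon\tau)$, because $\|Y\|_{H^1}\le1$. Applying $1-Q_{\hat g}$ gives the second bound.

(b) The Hessian of $\|P_{g'}\mu-P_g\mu\|^2$ at $g'=g$ is uniformly positive definite. For small $\tau$, the objective is therefore strictly convex in a coordinate ball of fixed size about $g$. By (a), $\hat g$ is its unique critical point in that ball.

When $\Delta=0$, the critical point is $g$ itself. The implicit function theorem shows that $g\mapsto\hat g$ is within $O(\tau)$ of the identity in $C^1$. For fixed $s$, the same holds for the map $R\mapsto\hat R$ of $SO(3)$. This map is thus a diffeomorphism with Jacobian $1+O(\tau)$. Since $\nu$ is Lipschitz, $|\hat\nu-\nu|\lesssim\tau$. Decreasing $\tau_0$ gives $\hat\nu\ge\nu/2$.

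(c) Admissibility implies that no nontrivial rigid motion fixes $\mu$, and that $\dim T=6$. Since $\mu$ has compact support,
$$\|\mu\circ h^{-1}-\mu\|\gtrsim\min(1,\operatorname{dist}(h,1)).$$
A minimizing $h$ satisfies $\|\mu\circ h^{-1}-\mu\|\le2\epsilon$. So $h=\exp(\omega,b)$ with $|(\omega,b)|\lesssim\epsilon$. It is unique, because $\|X-\mu\circ h\|^2$ is strictly convex in these coordinates near the identity.

The first-order condition says that $X^\natural-\mu$ is orthogonal to $T$. Also,
$$X^\natural-\mu=\epsilon Y+t_{\omega,b}+O(\epsilon^2).$$
Applying $1-\Pi$ and $\Pi$ gives the two formulas. ∎

## Appendix B. Proof of Theorem 5.1

We suppress the image index. Apply Lemma 2.3 to $I^+$, and let $\sigma_1W'$ be the noise in $I^-$. Let $y$ be $\epsilon$ times the orthogonal projection of $Y$ onto $\mathscr B$. Put $m=\mathbb Ey$ and $S=\mathbb E[y\otimes y]$. Then $\|y\|\le\epsilon$, and (5.1) gives $\|\epsilon\Pi Y-y\|\le\epsilon^2$.

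Lemma 2.3(c) and (2.1) show that
$$\|\Sigma_0-(S-m\otimes m)\|_L\lesssim\epsilon^3.\tag{B.1}$$
Lemma 2.3(a) shows that
$$r=Ny+e+\sigma_1(1-Q_{\hat g})W',\qquad\|e\|\lesssim\tau^2,$$
where $W'$ is independent of $(N,y,e)$. Only the projection of $r$ onto the range of $N$ enters the algorithm. We may therefore replace the last term by $\sigma_1w$, where $w$ is conditionally a standard Gaussian vector in that range, whose dimension is at most $p$.

**The linear system.** On the symmetric kernels in $\mathscr B\otimes\mathscr B$, define
$$\mathcal MC=NCN^*,\qquad\|C\|_*^2=\mathbb E\|\mathcal MC\|^2 .$$
The event $\mathcal E=\{\tau\le\tau_0\}$ satisfies $\mathbb P(\mathcal E^c)\lesssim\delta^2$, so it has probability at least $1/2$ if $\delta_0$ is small. Lemma 2.3(b) and Theorem 4.1 give
$$\|C\|_*^2\gtrsim\mathbb E_\theta\|(N_\theta\otimes N_\theta)C\|^2\gtrsim\|C\|_L^2.\tag{B.2}$$

Take the adjoint of $\mathcal M$ with respect to $\|\cdot\|_*$. Then $\mathbb E\mathcal M^*\mathcal M=1$, and $\|\mathcal M\|^2\le c_1\Lambda$ by (B.2). The matrix Chernoff inequality [19, Theorem 1.1], in dimension at most $p^2$, gives
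$$\mathbb P\Big\{\lambda_{\min}\Big(\frac1n\sum_j\mathcal M_j^*\mathcal M_j\Big)\le\frac12\Big\}\le p^2e^{-n/(8c_1\Lambda)}.$$
This is at most $\alpha/4$ when $n\ge c\Lambda p/\alpha$ and $c$ is large. Outside this event, the equation for $S_n$ implies
$$\|S_n-S\|_*\le2\Big\|\frac1n\sum_j\zeta_j\Big\|_*,\qquad\zeta=\mathcal M^*(r\otimes r-\sigma_1^2\,1-\mathcal MS),\tag{B.3}$$
where $1$ is the identity on the range of $N$. We split $\zeta$ into four terms:
$$\begin{aligned}
\zeta^{(1)}&=\mathcal M^*\mathcal M(y\otimes y-S),\\
\zeta^{(2)}&=\mathcal M^*\big(\sigma_1(Ny\otimes w+w\otimes Ny)+\sigma_1^2(w\otimes w-1)\big),\\
\zeta^{(3)}&=\mathcal M^*(e\otimes Ny+Ny\otimes e+e\otimes e),\\
\zeta^{(4)}&=\sigma_1\mathcal M^*(e\otimes w+w\otimes e).
\end{aligned}$$

**The bias.** The terms $\zeta^{(2)}$ and $\zeta^{(4)}$ have mean zero. By the Cauchy–Schwarz inequality and the moment bounds on $\tau$, we have $|\langle\mathbb E\zeta^{(3)},C\rangle_*|\lesssim\delta^3\|C\|_*$.

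The term $\zeta^{(1)}$ need not be centered, because $\hat g$ depends on $Y$. For a rotation $R'$ with viewing direction $\theta$, set
$$\Phi(R',Y)=\big\langle(N_\theta\otimes N_\theta)(y\otimes y-S),\,(N_\theta\otimes N_\theta)C\big\rangle .$$
Then $\langle\zeta^{(1)},C\rangle_*=\Phi(\hat R,Y)$. For fixed $R'$, we have $\mathbb E\Phi(R',Y)=0$ and $|\Phi|\lesssim\epsilon^2\|(N_\theta\otimes N_\theta)C\|$. The event $\mathcal E$ is independent of $Y$. Hence Lemma 2.3(b) and (B.2) give
$$\big|\mathbb E[1_{\mathcal E}\Phi(\hat R,Y)]\big|=\Big|\mathbb E\Big[1_{\mathcal E}\int\Phi(R',Y)(\hat\nu-\nu)(R')\,dR'\Big]\Big|\lesssim\delta\epsilon^2\|C\|_* .$$
By Cauchy–Schwarz, the contribution of $\mathcal E^c$ is $O(\epsilon^2\,\mathbb P(\mathcal E^c)^{1/2}\|C\|_*)$. Altogether, $\|\mathbb E\zeta\|_*\lesssim\delta^3$.

**The fluctuations.** Conditioning on $(N,y)$ and computing Gaussian second moments gives
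$$\mathbb E\langle\zeta^{(1)}+\zeta^{(2)},C\rangle_*^2\lesssim\delta^4\,\mathbb E\|\mathcal MC\|^2=\delta^4\|C\|_*^2 .$$
Summing over an orthonormal basis yields $\mathbb E\|\zeta^{(1)}+\zeta^{(2)}\|_*^2\lesssim\delta^4p^2$. The bound on $\|\mathcal M\|$ yields $\mathbb E\|\zeta^{(3)}+\zeta^{(4)}\|_*^2\lesssim\Lambda p\,\delta^6$. Since $n\ge\Lambda p$,
$$\mathbb E\Big\|\frac1n\sum_j\zeta_j\Big\|_*^2\lesssim\delta^6+\frac{\delta^4p^2}n .$$
Markov's inequality, (B.2) and (B.3) now show that, with probability at least $1-\alpha/2$,
$$\|S_n-S\|_L\lesssim\alpha^{-1/2}\big(\delta^3+\delta^2p/\sqrt n\big).\tag{B.4}$$

**The mean.** Repeat the argument on $\mathscr B$, with $N$ in place of $\mathcal M$ and the norm $(\mathbb E\|Nf\|^2)^{1/2}\gtrsim\|f\|_A$. With the adjoint taken in this norm, the error term is
$$N^*N(y-m)+\sigma_1N^*w+N^*e .$$
The same density comparison bounds its mean by $O(\delta^2)$, and its second moment is $O(\delta^2p+\Lambda\delta^4)$. Step 6 projects onto a convex set containing $m$, so it cannot increase the error. With probability at least $1-\alpha/2$,
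$$\|m_n-m\|_A\lesssim\alpha^{-1/2}\big(\delta^2+\delta\sqrt{p/n}\big).$$

Both $\|P_\theta m_n\|$ and $\|P_\theta m\|$ are $O(\epsilon)$ uniformly in $\theta$. Therefore
$$\|m_n\otimes m_n-m\otimes m\|_L\lesssim\epsilon\|m_n-m\|_A .$$
Combining this with (B.1) and (B.4) proves the theorem. ∎
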